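# Online multi-cluster games under pointwise gradient variation: Sharp laws for equilibrium drift and variance reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent analysis of Byzantine-resilient online multi-cluster games assumes that two quantities are sublinear: the path length of the equilibrium, and the total variation of the gradients at the worst fixed point. It also relies on variance reduction. This paper determines how the two quantities are related and what variance reduction gains, in every dimension $D$ and for gradients of every smoothness order $r\ge1$.

If the pointwise variation is $\mathcal O(T^s)$, the largest possible path length is $\Theta(T^{\phi(s)})$ for an explicit piecewise linear function $\phi$. When $r>1$ and $D>r/(r-1)$, this function has infinitely many pieces, and its limit $\phi(0^+)=1/r$ does not depend on the dimension. The minimax tracking error, resilient regret and constraint violation are then found under three feedback models, up to logarithmic factors. A multilevel variance-reduced method always improves polynomially on one-point feedback. It attains the noise-free tracking rate for every $s$ exactly when $r\le3/2$ and $D\ge2r$.

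## I. Introduction

Online generalized Nash equilibrium (GNE) seeking models markets and networks whose costs drift and become known only after each decision. No algorithm can follow an arbitrary drift, so guarantees rest on a variation budget. One common budget is the path length of the solution [2]–[4]. Another adds up, over time, the largest change of the cost or of its gradient [5], [6]. Chen, Wang and Wang [7] replaced the largest change by an $L_p$ norm. For smooth strongly convex costs with one-point feedback, they obtained optimal rates that deteriorate with the dimension.

Liu, Wen, Chen and Hong [1] studied online multi-cluster games with Byzantine agents. Besides the path length $\Phi(T)$, they use a gradient variation $\Delta F_T^{\sup}$ whose supremum over decisions stands *outside* the sum over time. Their Assumption 8 requires both $\Phi(T)=\mathcal O(T^\phi)$ and $\Delta F_T^{\sup}=\mathcal O(T^s)$. Their algorithm adapts the stochastic variance reduced gradient (SVRG) method [8] and assumes exact expectations at its snapshots. This raises two questions:

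*Which pairs $(\phi,s)$ can occur? And when no exact expectation is available, can variance reduction improve the rate of an online game?*

**Table I. Relation to earlier work**

| Reference | Budget | Smoothness of gradients | Variance reduction | Matching lower bounds |
|---|---|---|---|---|
| [5] | Uniform cost variation | At most Lipschitz | No | Yes |
| [7] | $L_p$ cost variation | At most Lipschitz | No | Yes |
| [1] | Path length and pointwise variation | Lipschitz | With exact expectations | No |
| This paper | Pointwise variation alone | Every order $r\ge1$ | From samples alone | Yes |

The contributions are as follows.

1) The exact relation between $\phi$ and $s$ is found. A volume argument in the spirit of [7] gives $\phi\le(D+rs)/(D+r)$. For smoother gradients this is only the first of infinitely many bounds, because reaching a new region also consumes variation. A construction based on binary expansions attains the best of these bounds for every $s$.

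2) A Byzantine-resilient multilevel SVRG method is designed, and the exact condition under which it removes the cost of noise is found. When the supremum is inside the sum, variance reduction cannot improve the rate at all.

3) Matching lower bounds are proved for all algorithms, under all three feedback models and in the resilient metrics of [1].

For $r=1$ with exact or one-point feedback, the tracking rates are those that the volume argument suggests. The new phenomena concern $r>1$ and variance reduction. The estimator borrows the level decomposition of multilevel Monte Carlo [9] and is related to nested SVRG [10]. The lower bounds use localized perturbations as in [7], arranged on many scales in the manner of Whitney [11], together with Le Cam's method [12].

Section II formulates the problem, Section III develops the algorithm, and Section IV states the results. Section V evaluates the exponents in examples, and Section VI concludes.

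**Notations.** $P_\Xi$ is the Euclidean projection onto $\Xi$, $[\cdot]_+$ is the positive part, $\mathbb I$ is an indicator, and $\mathbf e_k$ is a coordinate vector. Positive constants $C,c$ may change between occurrences. They may depend on all fixed parameters, including $D$, $r$, $s$ and the index $k$ below, but not on $T$ or $\delta$. The symbol $\widetilde{\mathcal O}$ hides powers of $\log T$.

## II. Problem Formulation

### A. Graph Structure

There are $N$ clusters and $n$ agents. Cluster $i$ has $n_i$ agents, of which those in $\mathcal H_i$ are honest and at most $b_i$ are Byzantine. Byzantine agents may collude and may know everything except future samples.

**Assumption 1.** Every message is reliably broadcast to all agents, and $n_i>2b_i$ for each $i$.

Reliable broadcast can be emulated on any synchronous undirected $(2b+1)$-connected graph with $n>3b$, where $b=\sum_ib_i$ [13].

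### B. Stochastic Online Multi-cluster Games

Agent $j$ of cluster $i$ chooses $x_{ij,t}\in\Omega_{ij}\subset\mathbb R^d$. Put $D=nd$ and $\Omega=\prod_{i,j}\Omega_{ij}$. Cluster $i$ has expected cost $F_{i,t}$, and the feasible set is $\Xi=\{x\in\Omega:G(x)\le0\}$. With the pseudogradient $\mathbb F_t=\mathrm{col}(\nabla_{x_i}F_{i,t})_{i}$, the variational GNE $x_t^*\in\Xi$ is defined by
$$\mathbb F_t(x_t^*)^\top(x-x_t^*)\ge0\qquad\text{for all }x\in\Xi. \tag{1}$$
The games are fixed in advance, and $\mathbb F_t=\mathbb F_T$ for $t>T$.

Fix a real number $r\ge1$ and put $\underline r=\lceil r\rceil-1$. Let $\mathcal S_r$ be the class of maps on $\Omega$ that are bounded by $L$, are $L$-Lipschitz, and have an $\underline r$-th derivative that is $(r-\underline r)$-Hölder with constant $L$. Thus $r=1$ means Lipschitz gradients, and $r=2$ adds a Lipschitz Jacobian.

**Assumption 2.** The sets $\Omega_{ij}$ are compact and convex, $G$ is convex and $L$-Lipschitz, and $\Xi$ is nonempty and known. Each $\mathbb F_t$ lies in $\mathcal S_r$ and is $\sigma$-strongly monotone.

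The path length and the pointwise variation are
$$\Phi(T)=\sum_{t=2}^T\|x_t^*-x_{t-1}^*\|,\qquad V_T=\sup_{x\in\Omega}\sum_{t=2}^T\|\mathbb F_t(x)-\mathbb F_{t-1}(x)\|.$$

**Assumption 3.** $V_T\le c_0V$, where $V=T^s$ and $0<s<1$.

**Remark 1.** One has $V_T\le\Delta F_T^{\sup}$ provided that the latter includes the partial gradients in all blocks, whereas [1] sums only over honest blocks. This convention and the time-invariance of $G$ are needed. Otherwise an uncounted block or the constraint could move the equilibrium at no cost.

**Assumption 4.** In round $t$, each $j\in\mathcal H_i$ has a random cost whose gradient in $x_i$ is a map $g_{ij,t}\in\mathcal S_r$ with mean $\nabla_{x_i}F_{i,t}$. Different rounds are independent.

Honest members of a cluster thus share one expected gradient. Differences between them cause a separate error that does not vanish in general [14], and are not considered here. After playing, an honest agent receives one of the following:

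- **(E) Exact feedback:** the map $\nabla_{x_i}F_{i,t}$.
- **(S) Sampled feedback:** the map $g_{ij,t}$.
- **(P) One-point feedback:** the value of $g_{ij,t}$ at one chosen point.

SVRG evaluates one sample at several points, which is possible under (S) but not under (P).

### C. Performance Metrics

Let $x^*_{\mathcal H,t}$ be $x_t^*$ with its honest blocks replaced by the decisions actually played. The resilient regret and constraint violation of [1] are
$$\mathcal R_{\mathcal H}(T)=\sum_{t=1}^T\sum_i\sum_{j\in\mathcal H_i}\big(F_{i,t}(x_{ij,t},x^*_{-ij,t})-F_{i,t}(x_t^*)\big),\qquad \mathcal{CV}_{\mathcal H}(T)=\sum_{t=1}^T\big\|[G(x^*_{\mathcal H,t})]_+\big\|.$$
The tracking error is $\mathcal E_{\mathcal H}(T)=\sum_{t=1}^T\|x^*_{\mathcal H,t}-x_t^*\|$.

## III. Algorithm Development

All honest agents keep the same estimate $z_t\in\Xi$ of the equilibrium. A parameter $\delta\in(0,1]$ sets the target accuracy.

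### A. Variance Reduction Technique

Assumption 3 controls only values at fixed points, so the estimator is built from such values. The tool is classical interpolation at Fekete points. Put $M=\binom{D+\underline r}{\underline r}$.

**Lemma 1.** Every nonempty compact $K\subseteq\Omega$ contains a set $Y_K$ of at most $M$ nodes with the following property. There are polynomials $\pi_y$ of degree at most $\underline r$, with $|\pi_y|\le1$ on $K$, such that $I_Kg=\sum_{y\in Y_K}\pi_y\,g(y)$ reproduces on $K$ all polynomials of that degree. Moreover, for $g\in\mathcal S_r$,
$$\sup_K\|g-I_Kg\|\le(M+1)L\,(\operatorname{diam}K)^r. \tag{2}$$

**Proof.** See Appendix A. ∎

For $x\in\Omega$, take the half-open dyadic cube of side $2^{-\ell}$ that contains $x$. The intersection of its closure with $\Omega$ is the *cell* $K_\ell(x)$. For a level-$\ell$ cell $K$ with parent $K'$, put $\Delta_K=I_K-I_{K'}$, where $I_{K'}=0$ if $\ell=0$. By Lemma 1,
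$$\sup_K\|\Delta_Kg\|\le C2^{-\ell r}\qquad(g\in\mathcal S_r). \tag{3}$$
Set $h=\lfloor r^{-1}\log_2(1/\delta)\rfloor$ and $B_\ell=\lceil2^{-2\ell r}\delta^{-2}\rceil$. The estimator is
$$v_{ij,t}=\sum_{\ell=0}^h\frac1{B_\ell}\sum_{\tau=t-B_\ell+1}^t\big(\Delta_{K_\ell(z_t)}\,g_{ij,\tau}\big)(z_t). \tag{4}$$

For $r=1$, each term with $\ell\ge1$ is an SVRG difference between two snapshots on a fixed grid. Coarse levels need long windows, but they have few nodes at which stale information can accumulate. Fine levels have many nodes, but they need only short windows.

### B. Robust Aggregation

In each coordinate, the $b_i$ largest and $b_i$ smallest messages of cluster $i$ are discarded and the rest are averaged. Missing messages count as zero. Stacking these trimmed means gives $\widehat{\mathbb F}$. Each retained value lies between two honest values, so for any vectors $\bar v_i$,
$$\|\widehat{\mathbb F}-\mathrm{col}(\bar v_i)_i\|^2\le\sum_i\sum_{j\in\mathcal H_i}\|v_{ij,t}-\bar v_i\|^2. \tag{5}$$

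**Algorithm 1** (for agent $j\in\mathcal H_i$). Fix a common $z_1\in\Xi$ and put $\gamma=\sigma/L^2$. In round $t$:

1. Play block $(i,j)$ of $z_t$.
2. Broadcast a message $v_{ij,t}$ according to the feedback.
   - Under (E), send $\nabla_{x_i}F_{i,t}(z_t)$.
   - Under (S), send (4) if $t\ge B_0$.
   - Under (P), if $t$ is a multiple of $B_0$, send the mean of $g_{ij,\tau}(z_\tau)$ over the last $B_0$ rounds.
3. If messages were due, set $z_{t+1}=P_\Xi[z_t-\gamma\widehat{\mathbb F}]$. Otherwise set $z_{t+1}=z_t$.

## IV. Main Results

For an integer $q\ge1$, define $p_0(q)=q$ and $p_k(q)=1+p_{k-1}(q)/r$. Explicitly, and for $u\ge0$,
$$p_k(q)=1+\frac1r+\dots+\frac1{r^{k-1}}+\frac q{r^k},\qquad \psi_q(u)=\min_{k\ge1}\{ks+p_k(q)u\}.$$
The exponents $\theta_q^{\rm E}$, $\theta_q^{\rm S}$ and $\theta_q^{\rm P}$ are the solutions of
$$\text{(E) }\ \psi_q(\theta)=1,\qquad \text{(S) }\ \max_{0\le u\le\theta}\{\psi_q(u)+3(\theta-u)\}=1,\qquad \text{(P) }\ \psi_q(\theta)+2\theta=1. \tag{6}$$
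Each left side increases continuously and strictly from $s$ to infinity, so each solution is unique. In particular,
$$\theta_q^{\rm E}=\max_{k\ge1}\frac{1-ks}{p_k(q)}. \tag{7}$$

The upper bounds rest on a count of the moves of the equilibrium. Put
$$w(t,t')=\sigma^{-1}\|\mathbb F_{t'}(x_t^*)-\mathbb F_t(x_t^*)\|.$$
For $S\subseteq\Xi$, let $\mathcal N_S(\delta)$ be the largest number of intervals $[t,t']$ with disjoint interiors such that $x_t^*\in S$ and $w(t,t')>\delta$. Let $\mathcal C_S(\delta)$ be the least number of sets of diameter at most $\delta$ that cover the equilibria lying in $S$.

**Lemma 2.** Let Assumptions 2–3 hold, and let $0<\delta\le1\le\lambda$. Take either $S=\Xi$ and $q=D$, or $S=\{x\in\Xi:\operatorname{dist}(x,\partial\Xi)\le\lambda\delta\}$ and $q=D-1\ge1$. Then for every $k\ge0$,
$$\mathcal C_S(\delta)\le C\lambda^DV^k\delta^{-p_k(q)}.$$
For $k\ge1$, the same bound holds for $\mathcal N_S(\delta)$.

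**Proof.** See Appendix B. ∎

In all lower bounds below, the games may depend on $T$, while $\Omega,G,\sigma,L,c_0$ are suitably chosen and do not.

**Theorem 1.** Under Assumptions 2–3,
$$\Phi(T)=\mathcal O(T^{\phi(s)}),\qquad \phi(s)=1-\max_{k\ge1}\frac{1-ks}{p_k(D)}.$$
For every $D$, $r$ and $s$, there are potential games satisfying these assumptions with $\Phi(T)\ge cT^{\phi(s)}$.

**Corollary 1.** Among games with $V_T=\mathcal O(1)$, the supremum of the growth exponents of $\Phi(T)$ is $\min\{D/(D+r),\,1/r\}$.

**Proof.** Both statements are proved in Appendix D. ∎

**Remark 2.** Since $\phi(s)<1$, sublinear pointwise variation already implies sublinear path length. Put $\chi=D-1-D/r$, so that $p_k(D)-p_{k+1}(D)=\chi r^{-k}$. If $\chi\le0$, only $k=1$ matters. If $\chi>0$, the $k$-th and $(k+1)$-th lines in (7) cross at
$$s_k=\big(k+r^kp_k(D)/\chi\big)^{-1}.$$
These points decrease strictly to zero. Hence every $k$ is the unique maximizer on some interval, and $\phi$ has infinitely many linear pieces.

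**Theorem 2.** Let Assumptions 1–4 hold, with feedback $\mathrm X\in\{\mathrm E,\mathrm S,\mathrm P\}$. Run Algorithm 1 with $\delta=T^{-\theta_q^{\rm X}}$.

(i) For $q=D$, one has $\mathbf E[\mathcal E_{\mathcal H}(T)]=\widetilde{\mathcal O}(T^{1-\theta_D^{\rm X}})$.

(ii) For $q=D-1\ge1$, both $\mathbf E[\mathcal R_{\mathcal H}(T)]$ and $\mathbf E[\mathcal{CV}_{\mathcal H}(T)]$ are at most $\widetilde{\mathcal O}(T^{1-\theta_{D-1}^{\rm X}})$.

No logarithmic factors occur under (E) or (P).

**Proof.** See Appendix E. ∎

**Theorem 3.** Fix any algorithm with feedback X, and let $T$ be large.

(i) Some game satisfying Assumptions 2–4 has $\mathbf E[\mathcal E_{\mathcal H}(T)]\ge cT^{1-\theta_D^{\rm X}}$.

(ii) If at least one agent is Byzantine, some such game with one linear coupled constraint has
$$\max\{\mathbf E[\mathcal R_{\mathcal H}(T)],\,\mathbf E[\mathcal{CV}_{\mathcal H}(T)]\}\ge cT^{1-\theta_{D-1}^{\rm X}}.$$

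Both bounds hold even if the honest agents know each other and pool their observations.

**Proof.** See Appendix F. ∎

The dimension drops by one in (ii) because the resilient metrics are of first order in the error only near $\partial\Xi$.

**Corollary 2.** One always has $\theta_q^{\rm P}<\theta_q^{\rm S}\le\theta_q^{\rm E}$. Equality holds on the right if and only if some maximizer $k$ in (7) has $p_k(q)\ge3$. It holds for every $s\in(0,1)$ if and only if $r\le3/2$ and $q\ge2r$.

**Proof.** All slopes of $\psi_q$ exceed one, so $\psi_q(u)+3(\theta-u)<\psi_q(\theta)+2\theta$ whenever $0\le u\le\theta$ and $\theta>0$. This gives the first inequality, and taking $u=\theta$ in (6) gives the second.

Equality means that the concave function $\psi_q(u)-3u$ is largest on $[0,\theta_q^{\rm E}]$ at the right endpoint. That happens exactly when the left slope of $\psi_q$ there is at least 3. This slope is the largest $p_k(q)$ over the maximizers in (7).

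By Remark 2 with $q$ in place of $D$, equality for all $s$ is equivalent to $\inf_{k\ge1}p_k(q)\ge3$. The infimum equals $\min\{1+q/r,\ r/(r-1)\}$, where the second entry is infinite for $r=1$. ∎

**Remark 3.** The gain depends on where the supremum stands. Suppose instead that $\sum_t\sup_x\|\mathbb F_t(x)-\mathbb F_{t-1}(x)\|\le c_0V$. Then $\sum_aw_a\le CV$ in (14) below, and (P) gives tracking error $\mathcal O(T^{(2+s)/3})$ with $\delta=T^{-(1-s)/3}$. The instance of Appendix F with $u=0$ and $\theta=(1-s)/3$ obeys this stronger budget, so (S) cannot do better.

## V. Numerical Examples

Let $D=4$ and $r=2$. The first three pieces of $\phi$ are
$$\frac{2+s}3\ \text{ on }\left[\tfrac17,1\right),\qquad \frac{3+4s}5\ \text{ on }\left[\tfrac1{12},\tfrac17\right],\qquad \frac{5+12s}9\ \text{ on }\left[\tfrac1{21},\tfrac1{12}\right].$$
Sampled feedback matches exact feedback precisely for $s\ge1/7$. Table II lists further values, computed from (6).

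**Table II. Exponent of $T$ in the minimax tracking error for $D=4$**

| $r$ | $s$ | (E) | (S) | (P) |
|---|---|---|---|---|
| 1 | $1/2$ | $9/10$ | $9/10$ | $13/14$ |
| 1 | $\to0$ | $4/5$ | $4/5$ | $6/7$ |
| 2 | $1/2$ | $5/6$ | $5/6$ | $9/10$ |
| 2 | $1/10$ | $17/25$ | $7/10$ | $41/50$ |
| 2 | $\to0$ | $1/2$ | $2/3$ | $3/4$ |

The small market in [1] has $D=60$. In that dimension, with $r=2$ and bounded variation, the volume argument gives the path-length exponent $30/31$. The true worst-case exponent is $1/2$.

## VI. Conclusion

Pointwise gradient variation alone controls the drift of the equilibrium, and one function $\psi_q$ determines the optimal rates under all three feedback models. The constants depend on the dimension, and the stochastic methods are tuned to $r$, $s$ and $T$. Adaptive tuning, moving constraints and one-hop communication are not addressed.

## Appendix

### A. Proof of Lemma 1

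Choose a basis of the restrictions to $K$ of the polynomials of degree at most $\underline r$. Choose as many nodes in $K$ as there are basis elements, maximizing the absolute determinant of the evaluation matrix. The maximum is positive by linear independence.

Let $\pi_y(x)$ be the determinant with node $y$ replaced by $x$, divided by the original determinant. Maximality gives $|\pi_y|\le1$ on $K$, and Cramer's rule gives reproduction.

Let $\tilde g$ be the Taylor polynomial of $g$ of degree $\underline r$ at a point of $K$. Since $\Omega$ is convex, $\|g-\tilde g\|\le L(\operatorname{diam}K)^r$ on $K$. The identity $g-I_Kg=(g-\tilde g)-I_K(g-\tilde g)$ yields (2). ∎

### B. Proof of Lemma 2 and a consequence

Strong monotonicity and (1), used at both times, give
$$\sigma\|x_t^*-x_{t'}^*\|^2\le(\mathbb F_{t'}(x_t^*)-\mathbb F_t(x_t^*))^\top(x_t^*-x_{t'}^*).$$
Hence
$$\|x_t^*-x_{t'}^*\|\le w(t,t')\le2L/\sigma. \tag{8}$$

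Assume that $S$ contains an equilibrium, since otherwise there is nothing to prove. Let $0<\rho\le1$. Note that changing $\rho$ by a constant factor changes $\mathcal C_S(\rho)$ by at most a constant factor.

*Each region supports few moves.* Partition the equilibria in $S$ into at most $C\mathcal C_S(\rho^{1/r})$ sets $K$ of diameter at most $c\rho^{1/r}$. Choose $c$ so that the right side of (2) is at most $\sigma\rho/4$. If $x_t^*\in K$ and $w(t,t')>\rho$, then Lemma 1 applied to $\mathbb F_t$ and $\mathbb F_{t'}$ gives
$$\sum_{y\in Y_K}\|\mathbb F_{t'}(y)-\mathbb F_t(y)\|>\sigma\rho/2.$$
Over intervals with disjoint interiors, the left sides sum to at most $MV_T$. Therefore
$$\mathcal N_S(\rho)\le C\frac V\rho\,\mathcal C_S(\rho^{1/r}). \tag{9}$$

*Each new region requires a move.* Select the first time at which the equilibrium is in $S$. Then repeatedly select the next time at which it is in $S$ and more than $\rho$ from the last selected equilibrium. By (8), at most $\mathcal N_S(\rho)+1$ times are selected. The balls of radius $\rho$ around the selected equilibria cover all equilibria in $S$. With (9) and $V/\rho\ge1$, this gives
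$$\mathcal C_S(\rho)\le C\frac V\rho\,\mathcal C_S(\rho^{1/r}). \tag{10}$$

*Iteration.* For $\delta\le\rho\le1$, one has $\mathcal C_S(\rho)\le C\lambda^D\rho^{-q}$. This is clear for $q=D$. For $q=D-1$, the set $\partial\Xi$ lies in the image under $P_\Xi$ of a sphere enclosing $\Omega$. As $P_\Xi$ is nonexpansive, $\partial\Xi$ is covered by $C\rho^{1-D}$ sets of diameter $\rho$. Enlarging each by $\lambda\rho$ and splitting it into $C\lambda^D$ pieces proves the claim.

Apply (10) at $\rho=\delta,\delta^{1/r},\dots,\delta^{1/r^{k-1}}$, and then use this covering bound. This bounds $\mathcal C_S(\delta)$ as stated. Using (9) in the first step bounds $\mathcal N_S(\delta)$. ∎

**Lemma 3.** Fix $\epsilon\in(0,1)$, $k\ge1$ and times $t_1<\dots<t_{W+1}$. Put
$$w_a=\max_{t_a\le t\le t_{a+1}}w(t_a,t),\qquad m_a=\operatorname{dist}(x_{t_a}^*,\partial\Xi),\qquad \hat w_a=w_a\,\mathbb I(\epsilon m_a<w_a).$$
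Then for $0<\delta\le1$,
$$\sum_aw_a\le W\delta+CV^k\delta^{1-p_k(D)},\qquad \sum_a(w_a^2+\hat w_a)\le2W\delta+CV^k\delta^{1-p_k(D-1)},$$
where the second bound assumes $D\ge2$.

**Proof.** The indices with $w_a\le\delta$ contribute the first terms. At most $CV^k$ indices have $w_a>1$, and each contributes a bounded amount by (8).

For $\rho\in\{\delta,2\delta,4\delta,\dots\}$ with $\rho\le1$, Lemma 2 bounds the number of indices with $\rho<w_a\le2\rho$ by
$$CV^k\rho^{-p_k(D)}\le CV^k\rho^{-1-p_k(D-1)}.$$
Those among them with $\hat w_a\ne0$ have $m_a<2\rho/\epsilon$, so they number at most $CV^k\rho^{-p_k(D-1)}$. Multiply each count by $2\rho$ or $4\rho^2$, as appropriate, and sum over $\rho$. The sums are geometric because $p_k(q)>1$. ∎

The proofs of Lemmas 2–3 remain valid for $s=0$.

### C. Construction of the hard games

Fix $q\ge1$, an integer $0\le h\le C\log T$, and $0<\alpha\le1/2$. Put $\eta=\alpha2^{-h-1}$.

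*Step 1: a potential with a prescribed equilibrium.* Let $\varphi$ be a smooth function on $\mathbb R^q$ that equals 1 on the unit ball and vanishes outside the ball of radius 2. Let $R_\ell=\Lambda2^{-\ell/r}$ with $\Lambda\ge4\sqrt q$. Given digits $\omega_1,\dots,\omega_{h+1}\in[-1,1]^q$, put $y_\ell=\sum_{a\le\ell}2^{-a}\omega_a$ and $y=y_{h+1}$. Define
$$U=\sum_{\ell=1}^{h+1}U_\ell,\qquad U_\ell(x)=2^{-\ell}\,\varphi\!\left(\frac{x-y_{\ell-1}}{R_\ell}\right)\omega_\ell^\top(x-y_{\ell-1}).$$
Since $\|y-y_{\ell-1}\|\le R_\ell/2$, one has $\nabla U_\ell(y)=2^{-\ell}\omega_\ell$. Hence $\nabla U(y)=y$.

By scaling, $\|\nabla U_\ell\|\le C2^{-\ell}\|\omega_\ell\|$ and $\|\nabla^2U_\ell\|\le C/\Lambda$. Likewise, the $\underline r$-th derivative of $\nabla U_\ell$ has Hölder constant at most $C2^{-\ell}R_\ell^{-r}=C\Lambda^{-r}$. In these three bounds, $C$ does not depend on $\Lambda$.

All derivatives of $\nabla U_\ell$ of positive order vanish outside the annulus $R_\ell/2\le\|x-y\|\le5R_\ell/2$. Each point lies in at most $1+3r$ of these annuli, so only boundedly many levels contribute at any pair of points. A large $\Lambda$, independent of $h$, therefore ensures that $\|\nabla^2U\|\le1/2$ and that the $\underline r$-th derivative of $\nabla U$ has Hölder constant at most 1.

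*Step 2: the schedule.* Choose a set $J$ of integers in $(0,h/r]$. Let $\omega_\ell$ range over $\{0,1\}^q$ for $\ell\in J$, and set $\omega_\ell=0$ for the other $\ell\le h$. Visit the resulting $2^{q|J|}$ *sites* $y_h$ in lexicographic order of their digits. Spend $\lceil V/\eta\rceil$ *stages* at each site. In each stage take $\omega_{h+1}=\varsigma\alpha\mathbf e_1$ with a freely chosen sign $\varsigma$, so that $y=y_h+\varsigma\eta\mathbf e_1$.

Fix $x$ and $\ell\in J$. The function $U_\ell$ depends only on the prefix $(\omega_1,\dots,\omega_\ell)$, and each prefix occupies a single time interval. The variation of $\nabla U_\ell(x)$ is thus at most $C2^{-\ell}$ times the number of prefixes with $\nabla U_\ell(x)\neq0$.

For such a prefix, $y_{\lfloor\ell/r\rfloor}$ is a point of $2^{-\lfloor\ell/r\rfloor}\mathbb Z^q$ within $C2^{-\ell/r}$ of $x$. This leaves at most $C$ choices for the first $\lfloor\ell/r\rfloor$ digits, and $2^{q|J\cap(\ell/r,\ell]|}$ choices for the rest.

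For the same reason, $\nabla U_{h+1}(x)$ is nonzero at no more than $C$ sites. Its variation is at most $C\eta\lceil V/\eta\rceil\le CV$. For every choice of signs, the variation of $\nabla U(x)$ is therefore at most
$$CV+C\sum_{\ell\in J}2^{\,q|J\cap(\ell/r,\ell]|-\ell}. \tag{11}$$

*Step 3: the digit set.* Put $v=\log_2V$, $\chi=q-1-q/r$ and $h_a=hr^{-a}$. Let $k\ge1$ be the least integer with $\chi h_k\le v$. Since $h\le Cv$, the index $k$ is bounded independently of $T$. Let $J$ consist of the integers in
$$(0,h_k]\ \cup\ \bigcup_{a=1}^{k-1}\Big(h_a-\frac{h_a+v}q,\ h_a\Big].$$
For $a<k$ one has $v<\chi h_a$, so the $a$-th interval in the union lies to the right of $h_{a+1}$. The intervals are therefore disjoint.

For $\ell\le h_k$, the exponent in (11) is at most $\chi\ell+q$. These terms sum to at most $C(2^{\chi h_k}+h)\le CV$.

Now let $\ell=h_a-z$ lie in the $a$-th interval, which can happen only if $\chi>0$. The elements of $J\cap(\ell/r,\ell]$ lie either in $(h_{a+1}-z/r,\,h_{a+1}]$ or in the $a$-th interval up to $\ell$. Their number is at most
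$$\frac zr+\frac{h_a+v}q-z+2.$$
The exponent in (11) is then at most $v-\chi z+2q$, so each interval contributes at most $CV$. Altogether, (11) is $\mathcal O(V)$.

Finally,
$$q|J|\ge qh_k+\sum_{a=1}^{k-1}(h_a+v)-qk=(k-1)v+h(p_k(q)-1)-qk.$$
The number of stages is thus at least $c\alpha^{-1}V^k2^{hp_k(q)}$. Given $0\le u\le\theta\le1$, choose $h=\lceil u\log_2T\rceil$ and $\alpha=T^{u-\theta}/2$. Then
$$T^{-\theta}/8\le\eta\le T^{-\theta}/4,\qquad \#\text{stages}\ge cT^{\psi_q(u)+\theta-u}. \tag{12}$$

*Step 4: two games.* Let $\Omega=[-\sqrt D,\sqrt D]^D$, and label the coordinates so that the first belongs to an honest agent.

- **Game I** has $q=D$ and $G\equiv-1$. Every cluster has the cost $\frac12\|x\|^2-U(x)$, and the equilibrium is $y$.
- **Game II** has $q=D-1$, and coordinate $D$ belongs to a Byzantine agent. Put $\nu=(\mathbf e_1+\mathbf e_D)/\sqrt2$ and $G(x)=\nu^\top x$. Let the columns of $Q$ be an orthonormal basis of $\nu^\perp$ beginning with $(\mathbf e_D-\mathbf e_1)/\sqrt2$. Every cluster has the cost $\frac12\|x-\nu\|^2-U(Q^\top x)$. The gradient at $Qy$ is $-\nu$, so $Qy$ is the equilibrium by (1).

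Both games satisfy Assumptions 2–3 with $\sigma=1/2$. A schedule longer than $T$ rounds is truncated, and a shorter one is frozen after its last stage. Neither operation increases the variation.

### D. Proofs of Theorem 1 and Corollary 1

For the upper bound, apply (8) and Lemma 3 with $t_a=a$, $\delta=T^{-\theta_D^{\rm E}}$ and a maximizer $k$ in (7). Since $V^k\delta^{-p_k(D)}=T$, this gives $\Phi(T)\le CT\delta$.

For the lower bound, use Game I with $u=\theta=\theta_D^{\rm E}$, one round per stage, and alternating signs. By (12), at least $cT$ transitions have length $2\eta$. This proves Theorem 1.

Now let $V=1$. Lemma 3 gives $\Phi(T)=\mathcal O(T^{1-1/p_k(D)})$ for every $k\ge1$, and
$$\inf_{k\ge1}p_k(D)=\min\{1+D/r,\ r/(r-1)\}.$$

Conversely, take $\mu\in(0,1]$ with $D\mu(1-1/r)<1$. In Steps 1–2, use $\alpha=1/2$ and
$$J=\{1\le\ell\le h/r:\lfloor\mu\ell\rfloor>\lfloor\mu(\ell-1)\rfloor\}.$$
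Then $|J\cap(\ell/r,\ell]|\le\mu\ell(1-1/r)+2$, so (11) is bounded. Also $|J|\ge\mu h/r-2$, so there are at least $c2^{hp}$ stages, where $p=1+D\mu/r$. The choice $h=\lceil p^{-1}\log_2T\rceil$ gives $\Phi(T)\ge cT^{1-1/p}$. The supremum of the admissible values of $p$ equals the infimum above. ∎

### E. Proof of Theorem 2

Write $\theta=\theta_q^{\rm X}$, $e(t)=\|z_t-x_t^*\|$ and $m(t)=\operatorname{dist}(x_t^*,\partial\Xi)$.

*Step 1: the metrics.* The round-$t$ term of $\mathcal E_{\mathcal H}$ is at most $e(t)$. The round-$t$ terms of $\mathcal R_{\mathcal H}$ and $\mathcal{CV}_{\mathcal H}$ are at most
$$C\big(e(t)^2+[2e(t)-m(t)]_+\big).$$
Indeed, both terms are always at most $Ce(t)$, which suffices when $m(t)\le e(t)$. If $m(t)>e(t)$, then $x^*_{\mathcal H,t}\in\Xi$ and $\mathbb F_t(x_t^*)=0$. The violation then vanishes, and the regret term is at most $Le(t)^2/2$.

*Step 2: a common recursion.* Let $B=1$ under (E) and (S), and $B=B_0$ under (P). Put $t_a=t_1+(a-1)B$, where $t_1=B_0$ under (S) and $t_1=1$ otherwise. By (6), $\theta\le1$ under (E), and $\theta\le1/3$ under (S) and (P). Hence $t_1+B\le CT\delta$.

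Put $\kappa=\sqrt{1-\sigma^2/L^2}$ and $\epsilon=(1-\kappa)/14$. Use the notation of Lemma 3, and write $e_a=e(t_a)$. By (8), $m_{a+1}\ge m_a-w_a$. Steps 3 and 4 will show that
$$e_{a+1}\le\kappa e_a+2w_a+\xi_a+\beta_a,\qquad \beta_a\le\epsilon e_a+\min\{\beta_a',\ \epsilon m_a+\beta_a''\}, \tag{13}$$
with nonnegative error terms that are bounded there.

Let $\kappa'=\kappa+\epsilon=1-13\epsilon$. Since $w_a\le\epsilon m_a+\hat w_a$, (13) gives
$$e_{a+1}\le\kappa'e_a+2w_a+\xi_a+\beta_a',$$
$$4e_{a+1}-m_{a+1}\le\kappa'(4e_a-m_a)+9\hat w_a+4\xi_a+4\beta_a''.$$
As $\kappa'<1$, these recursions bound $\sum e_a$, $\sum e_a^2$ and $\sum[4e_a-m_a]_+$. For $t_a\le t<t_{a+1}$, one also has $e(t)\le e_a+w_a$ and $m(t)\ge m_a-w_a$. It follows that
$$[2e(t)-m(t)]_+\le\tfrac12[4e_a-m_a]_++3\hat w_a.$$
Together with Step 1, this yields
$$\mathcal E_{\mathcal H}\le CT\delta+CB\sum_a(w_a+\xi_a+\beta_a'), \tag{14}$$
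$$\max\{\mathcal R_{\mathcal H},\mathcal{CV}_{\mathcal H}\}\le CT\delta+CB\sum_a\big(w_a^2+\hat w_a+\xi_a+\xi_a^2+(\beta_a')^2+\beta_a''\big). \tag{15}$$

Use (14) for $q=D$ and (15) for $q=D-1$. By Lemma 3 and (6), the terms involving $w_a$ or $\hat w_a$ total at most $CT\delta+CB\delta T^{\psi_q(\theta)}\le CT\delta$.

*Step 3: feedback (E) and (P).* Let $\bar{\mathbb F}$ be the mean of $\mathbb F_t$ over $t_a\le t<t_{a+1}$. It is $\sigma$-strongly monotone and $L$-Lipschitz, so $x\mapsto x-\gamma\bar{\mathbb F}(x)$ is $\kappa$-Lipschitz. Moreover,
$$x_{t_a}^*=P_\Xi[x_{t_a}^*-\gamma\mathbb F_{t_a}(x_{t_a}^*)],\qquad \gamma\|(\bar{\mathbb F}-\mathbb F_{t_a})(x_{t_a}^*)\|\le w_a.$$
Nonexpansiveness of $P_\Xi$ and (8) now give (13), with all $\beta$ terms zero and $\xi_a=\gamma\|\widehat{\mathbb F}-\bar{\mathbb F}(z_{t_a})\|$.

Under (E), (5) gives $\xi_a=0$. Under (P), the samples of the block are independent of $z_{t_a}$, so (5) gives $\mathbf E\xi_a^2\le C/B\le C\delta^2$. The theorem follows in both cases.

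*Step 4: feedback (S).* Here the updates can be indexed by $t$. Let
$$\beta_{\ell,t}=\frac\gamma{B_\ell}\Big\|\sum_{\tau=t-B_\ell+1}^t\Delta_{K_\ell(z_t)}(\mathbb F_\tau-\mathbb F_t)(z_t)\Big\|,\qquad \beta_t=\sum_{\ell=0}^h\beta_{\ell,t}.$$
The operators in (4) sum to $I_{K_h(z_t)}$. Thus $\gamma\|\widehat{\mathbb F}-\mathbb F_t(z_t)\|\le\beta_t+\xi_t$, where $\xi_t$ collects the interpolation and sampling errors. The contraction argument of Step 3 gives the first inequality in (13).

*Noise.* The interpolation error is at most $C2^{-hr}\le C\delta$. On a level-$\ell$ cell, an agent's sampling error at that level is a polynomial of degree at most $\underline r$. By Lemma 1, its supremum is at most $M$ times its largest nodal value.

There are at most $C2^{\ell D}$ nodal values at level $\ell$. By (3), each is a mean of $B_\ell$ independent centered vectors of norm at most $C2^{-\ell r}$. Hoeffding's inequality and a union bound show that their largest squared norm has expectation at most $C(\ell+1)\delta^2$. With (5), this gives $\mathbf E\xi_t^2\le C(h+1)^3\delta^2$. The bound is uniform over $\Omega$, so the dependence of $z_t$ on past samples is harmless.

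*Bias.* By (3), $\beta_{\ell,t}\le C_12^{-\ell}$ for some $C_1\ge1$. Put $\lambda=C_1(h+1)/\epsilon$ and
$$\beta_t'=\sum_\ell\beta_{\ell,t}\,\mathbb I\big(e(t)\le\lambda2^{-\ell}\big),\qquad \beta_t''=\sum_\ell\beta_{\ell,t}\,\mathbb I\big(e(t)+m(t)\le\lambda2^{-\ell}\big).$$
Each omitted term is at most $\epsilon e(t)/(h+1)$ in the first sum, and at most $\epsilon(e(t)+m(t))/(h+1)$ in the second. This proves the second inequality in (13).

For a fixed cell $K$, the operator $\Delta_K$ uses at most $2M$ fixed nodes. Each increment of $\mathbb F$ at a node enters at most $B_\ell$ windows. Hence
$$\sum_{t:\,K_\ell(z_t)=K}\beta_{\ell,t}\le CB_\ell V.$$
By Lemma 2, for every $k\ge1$, the number of level-$\ell$ cells that contribute to $\beta'$ is $\widetilde{\mathcal O}(V^{k-1}2^{\ell p_{k-1}(D)})$. For $\beta''$, the same count holds with $D-1$ in place of $D$.

For $(\beta_t')^2$, use Cauchy–Schwarz and $\beta_{\ell,t}^2\le C_12^{-\ell}\beta_{\ell,t}$. The extra factor $2^{-\ell}$ again replaces $D$ by $D-1$, because $p_{k-1}(D)\le p_{k-1}(D-1)+1$.

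Write $2^{-\ell r}=T^{-u}$, so that $0\le u\le\theta$, and choose $k$ attaining $\psi_q(u)$. Then $k\le1/s$, so the constants are uniform. Up to logarithmic factors, level $\ell$ contributes to the bias terms of (14) or (15) at most
$$B_\ell V^k2^{\ell p_{k-1}(q)}\le2\delta\,T^{\psi_q(u)+3(\theta-u)}\le2T\delta.$$
Summing over the $\mathcal O(\log T)$ levels completes the proof. ∎

### F. Proof of Theorem 3

Use Game I for (i) and Game II for (ii), with $\theta=\theta_q^{\rm X}$. Draw the signs independently and uniformly, and let the Byzantine agents stay silent. Each stage lasts $B$ rounds, and the agents' samples are independent.

- Under (E), take $u=\theta$, $B=1$ and noiseless samples.
- Under (S), take a maximizer $u$ in (6) and $B=\lceil T^{2(\theta-u)}\rceil$. A sampled cost has last digit $\omega_{h+1}=\pm\mathbf e_1$ with probabilities $(1\pm\varsigma\alpha)/2$. It is admissible by Step 1 of Appendix C, and unbiased because $U$ is affine in its last digit.
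- Under (P), take $u=\theta$ and $B=\lceil T^{2\theta}\rceil$. Add to the cost a linear term whose coefficients are independent with density $\cos^2(\pi z/2)$ on $[-1,1]$.

In each case, (6) and (12) show that the stages occupy at least $cT$ of the first $T$ rounds.

Fix such a round, and condition on everything before its stage. The current sign is still uniform. Let $\mathbf P_+$ and $\mathbf P_-$ be the laws, under the two signs, of the observations made in this stage before the decision. Under (E), these laws coincide.

Under (S), one observation has Hellinger affinity $\sqrt{1-\alpha^2}$. Under (P), the sign shifts the gradient at any query point by at most $C\eta$. The square root of the noise density is Lipschitz and compactly supported, so the conditional affinity is at least $1-C\eta^2$.

Lower bounds on conditional affinities multiply, as one sees by integrating out the observations in reverse order. There are at most $nB$ observations, so the affinity of $\mathbf P_+$ and $\mathbf P_-$ is at least $c$. By Cauchy–Schwarz, $\int\min(d\mathbf P_+,d\mathbf P_-)$ is at least half the squared affinity. Every real estimate $Z$, randomized or not, therefore satisfies
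$$\mathbf E|Z-\varsigma\eta|\ge\eta\int\min(d\mathbf P_+,d\mathbf P_-)\ge c\eta. \tag{16}$$

In Game I, the first coordinate of $x_t^*$ is a known number plus $\varsigma\eta$. Summing (16) over the rounds gives $\mathbf E[\mathcal E_{\mathcal H}]\ge cT\eta$.

In Game II, $\mathbb F_t(x_t^*)=-\nu$ and $G(x_t^*)=0$. By convexity, the regret in round $t$ is at least $-G(x^*_{\mathcal H,t})$. Hence
$$\mathcal R_{\mathcal H}+2\,\mathcal{CV}_{\mathcal H}\ge\sum_t|G(x^*_{\mathcal H,t})|=\frac1{\sqrt2}\sum_t\big|[x_t]_1+[x_t^*]_D\big|,$$
where $[x_t]_1$ is the first coordinate played. The coordinate $[x_t^*]_D$ is a known number plus $\varsigma\eta/\sqrt2$. By (16), the right side has expectation at least $cT\eta$.

In either game, some fixed sequence of signs attains at least the average. Since $\eta\ge T^{-\theta}/8$, both claims follow. ∎
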